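# The Price of Stragglers in the Strassen Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** To multiply $n\times n$ matrices, $n=2^k$, a manager gives the $7^k$ products of the recursive Strassen algorithm to $7^k$ workers and hires backups in case some of them straggle. The Pluto code of Wang and Duursma spends $n$ backups per straggler. We ask how far this can be reduced when all of Strassen's products are kept, each worker computes one bilinear product, decoding is linear, and nothing is recomputed. The lower bounds below hold over every field and the constructions over every infinite field. Put $\gamma=\log_72\approx0.356$.

(A) Against $e\le n$ worst-case stragglers, exactly $ne$ backups are needed.

Now let workers straggle independently, with an average of $e\in[1,n^2]$ of Strassen's products missing, and ask for 99% success.

(B) If checksums do not share backups, as in Pluto codes, the optimum is $\Theta(ne^{1-\gamma})$.

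(C) Sharing lowers this to $O(ne^{\gamma+\varepsilon})$ when $e$ is at most a small power of $n$, depending on $\varepsilon$. The exponent $\gamma$ is optimal for checksums taken on the outputs of recursive calls.

(D) Every scheme needs at least $ne^{1/4}/47$ backups. Hence $O(n)$ backups, however chosen, withstand only a bounded number of random stragglers.

## 1. Introduction

Large matrix products are computed by many machines at once. A *manager* cuts each factor into an $n\times n$ array of blocks, asks each *worker* to multiply two linear combinations of blocks, and assembles the answers. A few workers, the *stragglers*, answer late or never. The manager wants to finish without them while hiring few extra workers.

For the schoolbook algorithm, a little redundancy goes a long way. The $n^2$ products $A_{il}B_{lj}$ with a common index $l$ add up to the single product $(\sum_iA_{il})(\sum_jB_{lj})$. Thus $n$ extra workers provide $n$ disjoint parity checks. Two stragglers with the same $l$ defeat this code. By the birthday bound, however, it usually survives on the order of $\sqrt n$ randomly placed stragglers.

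This paper asks what extra workers can do for Strassen's algorithm [Str69].

### 1.1. Checksums for fast multiplication

Checksums for matrix products go back to Huang and Abraham [HA84]. Codes based on polynomials accommodate any number of workers. The MatDot code [DFH+20] recovers an inner product of length $m$ from any $2m-1$ answers. The codes of [YMA20] recover an $n\times n$ product from any $n^3+n-1$ answers, or from any $2R-1$, where $R$ is the bilinear rank. The last option nearly doubles the work before the first straggler is tolerated.

Wang and Duursma [WD20] proposed to keep a fast algorithm intact and append checksums $gCh=(gA)(Bh)$, where $g$ is a row vector and $h$ a column vector. Each checksum costs $n$ workers and repairs one straggler. This is the prime *Pluto code*. They also formed tensor products, trees, and unions of such codes, and their simulations show that these do much better on random stragglers than in the worst case. Their *Charon code* computes a block $GCH$ of checksums jointly by a fast algorithm.

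Güney and Arslan [GA22] run two seven-product algorithms side by side and study independent failures. Birnbaum, Nissim, and Schwartz [BNS20] protect the whole recursion but recompute lost products. Spiizer [Spi26] removes the recomputation by using $e$ checksums of $n$ products each. That count is the same for adversarial and for random faults.

To our knowledge, no matching lower bound for the recursion was known in either model.

### 1.2. What a straggler costs

Throughout, $n=2^k$ and $\gamma=\log_72$. We consider schemes that retain all $7^k$ of Strassen's products. Constructions assume an infinite field unless we say otherwise.

In the worst case, Pluto is exactly optimal for every $e\le n$ (Theorem 4). The competing backups may be arbitrary bilinear products.

For $1\le e\le n^2$ random stragglers, the answer depends on how checksums are computed. If each has its own workers, the optimum is $\Theta(ne^{1-\gamma})$, where $1-\gamma\approx0.644$ (Theorems 7 and 11). The lower bound covers all the products, trees, and unions that [WD20] builds on Strassen's algorithm. Checksums of the final output, Charon included, need $\Omega(n\sqrt e)$ backups.

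We break both barriers by checking all recursive calls of one depth jointly. This takes $O(ne^{\gamma+\varepsilon})$ backups when $n$ is large and $e\le n^{\theta(\varepsilon)}$ (Theorem 8). No scheme that checks the outputs of recursive calls has a smaller exponent (Theorem 12).

Finally, arbitrary backups must number at least $ne^{1/4}/47$ (Theorem 15). So Strassen's algorithm has no counterpart of the birthday effect above. We do not close the gap between $1/4$ and $\gamma$.

### 1.3. Conventions

Linear operations over the field $\mathbb F$ are free. A worker computes one product $\alpha(A)\beta(B)$ of linear forms, and entries are not assumed to commute. A *scheme* consists of the $7^k$ Strassen workers and $t$ *backups*, with all tasks fixed in advance. To *decode* is to write every entry of $AB$ as a linear combination of the products that arrived.

A *checksum* is a linear combination of Strassen's products that is also a linear combination of backup products. To decode an entry of $AB$, the manager needs a checksum that agrees, on the missing products, with Strassen's formula for that entry. We write $D$ for the space of checksums on which the manager draws. It may consist of all checksums. Two special kinds of scheme will appear.

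- A scheme is *unshared* if $D$ is spanned by checksums that are computed by pairwise disjoint groups of backups. Further backups may protect these groups.
- A scheme is *call-based* if $D$ is spanned by checksums each of which is a linear form in the output of one recursive call. The backups that compute them are unrestricted.

A scheme *tolerates $e$ worst-case stragglers* if it decodes whenever at most $e$ workers are missing. It *tolerates $e$ random stragglers* if it decodes with probability at least $0.99$ when each worker is missing independently with probability $p=e/7^k$. Backups may straggle in both models.

### 1.4. Organization

Section 2 collects the linear algebra of Strassen's products. Section 3 treats the worst case. Section 4 constructs schemes for random stragglers, and Section 5 proves the matching lower bounds. Section 6 treats arbitrary backups.

## 2. Strassen on a Hexagon

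Let $\Sigma=\{1,\dots,7\}$, and let $J_{ij}$ be the $2\times2$ matrix units. Strassen's identity is $AB=\sum_{s\in\Sigma}a_s(A)b_s(B)Z_s$, with the following data.

| $s$ | $a_s$ | $b_s$ | $Z_s$ |
|---|---|---|---|
| 1 | $A_{11}+A_{22}$ | $B_{11}+B_{22}$ | $J_{11}+J_{22}$ |
| 2 | $A_{21}+A_{22}$ | $B_{11}$ | $J_{21}-J_{22}$ |
| 3 | $A_{11}$ | $B_{12}-B_{22}$ | $J_{12}+J_{22}$ |
| 4 | $A_{22}$ | $B_{21}-B_{11}$ | $J_{11}+J_{21}$ |
| 5 | $A_{11}+A_{12}$ | $B_{22}$ | $J_{12}-J_{11}$ |
| 6 | $A_{21}-A_{11}$ | $B_{11}+B_{12}$ | $J_{22}$ |
| 7 | $A_{12}-A_{22}$ | $B_{21}+B_{22}$ | $J_{11}$ |

For a word $w$ over $\Sigma$, define $a_w,b_w,Z_w$ by tensor products. The recursive algorithm is $AB=\sum_{w\in\Sigma^k}a_w(A)b_w(B)Z_w$. A word $v\in\Sigma^j$ names a *call* of depth $j$, with output
$$C_v=A_vB_v=\sum_{u\in\Sigma^{k-j}}a_{vu}(A)\,b_{vu}(B)\,Z_u .$$
Here $A_v=(a_v\otimes\mathrm{id})A$ and $B_v=(b_v\otimes\mathrm{id})B$ are square matrices of size $2^{k-j}$.

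We regard a checksum as its coefficient vector $d\in\mathbb F^{\Sigma^k}$. Any such vector defines a bilinear form on matrices over $\mathbb F$,
$$d(X,Y)=\sum_wd_w\,a_w(X)\,b_w(Y).$$
For $T\subseteq\Sigma^k$, put $r(T)=\dim D|_T$. Let $W$ be the span of the coefficient vectors of the $n^2$ entries of $AB$. Then $\dim W|_T=\dim\operatorname{span}\{Z_w:w\in T\}$.

All our lower bounds start from two facts. First, if the manager decodes while the Strassen workers in $E$ are missing, then
$$W|_E\subseteq D|_E.\tag{1}$$
Second, for $d\in D$, each form $d(\cdot,Y)$ is a combination of the left factors of the backups, and each $d(X,\cdot)$ is a combination of their right factors. Letting $d$, $X$, and $Y$ vary gives
$$\dim\operatorname{span}\{d(\cdot,Y)\}\le t,\qquad\dim\operatorname{span}\{d(X,\cdot)\}\le t.\tag{2}$$

### 2.1. Three pairings

The table gives
$$\begin{aligned}a_1&=a_5-a_7=a_4+a_3=a_2-a_6,\\ b_1&=b_7-b_4=b_6-b_3=b_2+b_5,\\ Z_1&=Z_4-Z_2=Z_3-Z_5=Z_6+Z_7.\end{aligned}$$
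The last line describes the graphic matroid of [WD20, Section 5].

Each line splits $\{2,\dots,7\}$ into three pairs, and each family spans a space of dimension four. Hence the letter $1$ with one member of each pair indexes a basis. So does one whole pair with one member of each other pair.

**Lemma 1.** *For every $j$ and each of the families $a,b,Z$, there is a random set $I\subseteq\Sigma^j$ that always indexes a basis and contains each word with probability $(4/7)^j$.*

*Proof.* Let $j=1$. With probability $4/7$ take a uniformly random basis of the first kind, and otherwise one of the second kind. A letter other than $1$ is included with probability $\frac47\cdot\frac12+\frac37\cdot\frac23=\frac47$. For general $j$, take the Cartesian product of independent copies. ∎

### 2.2. Staircases

A *staircase* is a sequence of pairs $(\mathcal X_i,\mathcal Y_i)$ of matrix spaces such that every Strassen product vanishes on $\mathcal X_i\times\mathcal Y_j$ whenever $i<j$. A tensor product of $k$ staircases for $2\times2$ matrices, ordered lexicographically, is a staircase for $n\times n$ matrices.

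**Lemma 2.** *Given a staircase, put*
$$u_i=\dim\operatorname{span}\{d(\cdot,Y)|_{\mathcal X_i}:d\in D,\ Y\in\mathcal Y_i\},$$
$$v_i=\dim\operatorname{span}\{d(X,\cdot)|_{\mathcal Y_i}:d\in D,\ X\in\mathcal X_i\}.$$
*Then $\sum u_i\le t$ and $\sum v_i\le t$.*

*Proof.* Form the matrix with entries $d(X,Y)$, with rows indexed by $X$ and columns by $(d,Y)$. Its rank is at most $t$ by (2). The staircase selects a block triangular submatrix whose diagonal blocks have ranks $u_i$. The second inequality is symmetric. ∎

The $a$-pairs and $b$-pairs alternate around the hexagon $5,7,4,3,6,2$. Call these six pairs *edges*. Each edge gives a staircase with two steps.

**Lemma 3.** *Let $P$ be an edge and $P^c=\Sigma\setminus P$. There are pairs $(\mathcal X_\beta,\mathcal Y_\beta)$ of spaces of $2\times2$ matrices, for $\beta\in\{P,P^c\}$, that form a staircase in one of the two orders. On $\mathcal X_\beta\times\mathcal Y_\beta$, the products indexed by $\beta$ are linearly independent and the others vanish.*

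*Proof.* Exchanging the roles of $a$ and $b$ if necessary, assume that $P$ is an $a$-pair. List the hexagon as $s_1,\dots,s_6$ with $P=\{s_1,s_2\}$.

The five forms $a_s$ with $s\notin P$ span a space of dimension three. Let $\mathcal X_P$ be the line on which they vanish. Both $a_{s_1}$ and $a_{s_2}$ are nonzero there. Let $\mathcal Y_{P^c}$ be the plane $\ker b_{s_1}\cap\ker b_{s_2}$. Choose complements $\mathcal X_{P^c}$ and $\mathcal Y_P$ to these two spaces. All products vanish on $\mathcal X_P\times\mathcal Y_{P^c}$, and the claim for $\beta=P$ is immediate.

On $\mathcal Y_{P^c}$, the forms $b_1$ and $b_{s_4}$ are independent, while
$$b_{s_3}=\pm b_1,\qquad b_{s_6}=\pm b_1,\qquad b_{s_5}=\pm b_1\pm b_{s_4}.$$
Take a linear relation among the five products indexed by $P^c$. Its $b_{s_4}$-part is a relation between $a_{s_4}$ and $a_{s_5}$, so those two coefficients vanish. Its $b_1$-part is then a relation among $a_1,a_{s_3},a_{s_6}$, so the rest vanish. Restriction to $\mathcal X_{P^c}$ creates no new relations among these $a$'s, because they vanish on $\mathcal X_P$. ∎

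## 3. Worst-Case Stragglers

Substitute $A=J_{12}$ into the table. Only products $5$ and $7$ survive, and their right factors form a basis for the second row of $B$. Substituting $A=J_{21}$ leaves products $2$ and $6$, which do the same for the first row. The backups must protect each row separately.

Let $\rho_{\mathbb F}(n,e)$ be the least number of rows in a matrix over $\mathbb F$ with $n$ columns, any $e$ of which are independent. Clearly $\rho_{\mathbb F}(n,e)\ge e$.

**Theorem 4.** *Let $1\le e\le n$. Over any field, a scheme that tolerates $e$ worst-case stragglers has*
$$t\ge n\,\rho_{\mathbb F}(n,e)\ge ne.$$
*Over an infinite field, the minimum is exactly $ne$.*

*Proof.* The tensor products of $k$ factors from $\{J_{12},J_{21}\}$ are the $n$ antidiagonal matrix units. Let $X^l$ be the one whose nonzero entry is in column $l$, and put $Q_l=\{w:a_w(X^l)\ne0\}$. This set is a product of copies of $\{5,7\}$ and $\{2,6\}$, so it has $n$ elements. The forms $b_w$ with $w\in Q_l$ are a basis of the linear forms in row $l$ of $B$. The matrices $Z_w$ with $w\in Q_l$ are also independent.

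By (1), $D|_E=\mathbb F^E$ for every $e$-subset $E\subseteq Q_l$. Therefore $r(Q_l)\ge\rho_{\mathbb F}(n,e)$. The forms $d(X^l,\cdot)$ with $d\in D$ span a space of dimension $r(Q_l)$ and involve only row $l$. Now (2) gives $t\ge\sum_lr(Q_l)$.

The upper bound is the Pluto code [WD20, Spi26], whose proof we recall. If the Strassen workers in $E$ are missing, then $C=AB$ is known up to the space $\operatorname{span}\{Z_w:w\in E\}$. Each available checksum $gCh$ intersects this space with the kernel of $M\mapsto gMh$.

Choose $e$ pairs $(g,h)$ one after another. At each step, only finitely many spaces can result from the earlier choices and the possible straggler patterns. Pick $(g,h)$ so that its functional is nonzero on each of these spaces that is nonzero. Every available checksum then lowers a positive dimension by one. At most $e-|E|$ checksums are lost, so the dimension reaches zero. ∎

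In particular, the codes in [WD20] with $9$ and $11$ workers for $n=2$, and with $53$, $57$, $61$, and $65$ workers for $n=4$, are optimal extensions of Strassen's algorithm. Over a fixed finite field the price is higher.

**Corollary 5.** *Fix a finite field. For $2\le e\le\sqrt n$, the least number of backups that tolerates $e$ worst-case stragglers is $\Theta(ne\log n)$.*

*Proof.* If any $e$ columns are independent, then different sets of $\lfloor e/2\rfloor$ columns have different sums. So $\rho_{\mathbb F}(n,e)\ge\log_{|\mathbb F|}\binom n{\lfloor e/2\rfloor}=\Omega(e\log n)$.

Conversely, a uniformly random pair $(g,h)$ has $gMh\ne0$ with probability at least $1/4$ for each $M\ne0$. At most $(7^k|\mathbb F|)^e$ matrices are combinations of $e$ of the $Z_w$. By the Chernoff and union bounds, there are $O(e\log n)$ pairs such that each nonzero matrix of this kind is detected by more than $e$ of them. At most $e$ checksums are lost, so the manager decodes. ∎

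The straggler sets used in Theorem 4 are very special. The next section shows that typical ones cost less.

## 4. Random Stragglers, Recursive Recovery

In this section $\mathbb F$ is infinite and $1\le e\le n^2$.

A checksum $gC_vh$ at depth $j$ is an inner product of length only $2^{k-j}$. At depth $L=\lceil\log_7e\rceil$, a call contains at most one straggler on average. We place a constant number of checksums at every call down to that depth. Whatever a call cannot repair is left to its parent. The layout resembles the trees and unions of [WD20], as well as storage codes with hierarchical locality [SAK15].

**Lemma 6.** *One can choose $20$ pairs $(g,h)$ for each depth $j\le L$ with the following property. Attach the $20$ checksums $gC_vh$ to every call $v$ of depth $j$. Suppose that each Strassen product is lost with probability $p$ and each checksum with probability at most $1/2$, all independently. Then decoding fails with probability at most $0.005$.*

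*Proof.* Let $F_v$ be the number of lost checksums at $v$. At depth $L$, let $N_v$ be the number of lost products whose words begin with $v$. Working toward the root, put
$$R_v=\max(0,\,N_v+F_v-20),\qquad N_v=\sum_{s\in\Sigma}R_{vs}\quad\text{for depth}<L.$$

Consider the error vectors $z$ that are supported on the lost products and are orthogonal to all available checksums at $v$ and its descendants. Let $\Delta_v$ be the space of errors $\sum_uz_{vu}Z_u$ that they cause in $C_v$.

Before the checksums at $v$ are imposed, this space has dimension at most $N_v$ at depth $L$, and at most $\sum_s\dim\Delta_{vs}$ at smaller depths. Choose the pairs as in the proof of Theorem 4, deepest first, avoiding the finitely many bad conditions from all calls and all loss patterns. Then $\dim\Delta_v\le R_v$ by induction. If $R_v=0$ at the root, the available data determine $C$ linearly.

We claim that $\mathbb E\,2^{N_v}\le3$ for every $v$. At depth $L$, the expectation is $(1+p)^{7^{k-L}}\le\exp(1)$. Whenever the claim holds at $v$, independence gives
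$$\mathbb E\,2^{N_v+F_v-20}\le3\cdot(3/4)^{20}<0.01.$$
Thus $\mathbb E\,2^{R_v}\le1.01$, and $1.01^7<3$ gives the claim one level higher. At the root, Markov's inequality yields $\Pr(R_v\ge1)\le0.005$. ∎

### 4.1. One group per checksum

**Theorem 7.** *For $n\ge8$ and $1\le e\le n^2$, some unshared scheme tolerates $e$ random stragglers with $t\le392\,ne^{1-\gamma}$.*

*Proof.* Compute each checksum of length $m$ by its own MatDot code with $4m$ workers, of whom any $2m-1$ suffice [DFH+20]. By Markov's inequality, the checksum is lost with probability at most $2p\le2(4/7)^k<1/2$. Lemma 6 applies, and
$$t=80\sum_{j\le L}7^j2^{k-j}\le112\,n\,(7/2)^L\le392\,ne^{1-\gamma}.\qquad∎$$

### 4.2. Checksums that share workers

The $7^j$ calls of depth $j$ draw on only $4^j$ blocks of $A$ and $4^j$ blocks of $B$. Their checksums can therefore be read off from one rectangular product. The idea of computing checksums by a fast algorithm comes from the Charon code [WD20, Appendix E], which applies it at the root. We apply it across calls.

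Write $\langle a,m,a\rangle$ for the product of an $a\times m$ matrix and an $m\times a$ matrix. We use a theorem of Lotti and Romani [LR83]: for every $\varepsilon>0$ there is an integer $\kappa\ge1$ such that $\langle a,a^\kappa,a\rangle$ has bilinear rank $O(a^{\kappa+1+\varepsilon})$. Cutting the inner dimension into pieces gives
$$\operatorname{rank}\langle a,m,a\rangle=O(a^{1+\varepsilon}m)\qquad\text{for }m\ge a^\kappa.\tag{3}$$

**Theorem 8.** *For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $n$ and all $1\le e\le n^\theta$, some call-based scheme tolerates $e$ random stragglers with $t=O_\varepsilon(ne^{\gamma+\varepsilon})$.*

*Proof.* Assume $\varepsilon\le1/2$ and take $\theta=1/(2\kappa+1)$. Since $L\le1+\gamma\theta k$, we have $2^{k-L}\ge4^{\kappa L}$ for large $k$.

Fix a depth $j\le L$ and one of its pairs $(g,h)$. Cut $A$ and $B$ into $4^j$ blocks $A^{(i)}$ and $B^{(i')}$ of size $2^{k-j}$. Every checksum $gC_vh$ of this depth is a linear combination of the inner products $(gA^{(i)})(B^{(i')}h)$. These are the entries of one product of type $\langle4^j,2^{k-j},4^j\rangle$. By (3), all checksums together cost
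$$t=O\Bigl(\sum_{j\le L}4^{j(1+\varepsilon)}2^{k-j}\Bigr)=O\bigl(n\,2^{L(1+2\varepsilon)}\bigr)=O(ne^{\gamma+\varepsilon}).$$
The probability that any backup straggles is at most $tp=O(n^{1+2\theta}/7^k)$, which tends to zero. Lemma 6 completes the proof. ∎

## 5. Two Matching Lower Bounds

From now on $\mathbb F$ is arbitrary, $1\le e\le n^2$, and the scheme tolerates $e$ random stragglers. Let $E\subseteq\Sigma^k$ be the random set of missing Strassen workers.

The manager need not recover every missing product. Even so, the checksums must have large rank on $E$.

**Lemma 9.** $\mathbb E\,r(E)\ge e/3$.

*Proof.* Let $z(E)=\dim\operatorname{span}\{Z_w:w\in E\}$, and let $\bar E$ be the set of words $w$ for which $Z_w$ lies in this span. Intersecting $\bar E$ with the random basis of Lemma 1 gives $(4/7)^k|\bar E|\le z(E)$.

Also, $z(E)$ is at least the number of $w\in E$ for which $Z_w$ is outside the span of the other missing $Z$'s. Hence
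$$\mathbb E\,z(E)\ge p\sum_w\Pr(w\notin\bar E)\ge e\Bigl(1-\frac{\mathbb E\,z(E)}{n^2}\Bigr)\ge e-\mathbb E\,z(E).$$
So $\mathbb E\,z(E)\ge e/2$. When decoding succeeds, $r(E)\ge z(E)$ by (1). By Cauchy–Schwarz, the failures contribute at most
$$\sqrt{0.01\,\mathbb E|E|^2}\le\sqrt{0.01(e^2+e)}<e/6$$
to $\mathbb E\,z(E)$. ∎

### 5.1. Unshared schemes

A Pluto checksum covers $7^j$ products with $2^j$ workers. No linear combination of Strassen's products does better.

**Proposition 10.** *If $d\in\mathbb F^{\Sigma^k}$ has $m$ nonzero coordinates, then the bilinear form $d(X,Y)$ has rank at least $m^\gamma$.*

*Proof.* Rank is unchanged by field extension, so assume that $\mathbb F$ is infinite. We use induction on $k$. The case $k=0$ is trivial.

Split $d$ according to the first letter into seven vectors $d^s\in\mathbb F^{\Sigma^{k-1}}$. Let $m_1\ge m_2$ be the two largest support sizes. Some edge $P$ contains exactly one of the two corresponding letters.

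For $\beta\in\{P,P^c\}$, take $X_\beta\in\mathcal X_\beta$ and $Y_\beta\in\mathcal Y_\beta$ from Lemma 3. The form $d(X_\beta\otimes\cdot\,,Y_\beta\otimes\cdot\,)$ has coefficient vector
$$\sum_{s\in\beta}a_s(X_\beta)\,b_s(Y_\beta)\,d^s.$$
The products indexed by $\beta$ are independent on $\mathcal X_\beta\times\mathcal Y_\beta$. So for generic $X_\beta,Y_\beta$, the support of this vector is the union of the supports of the $d^s$ with $s\in\beta$.

These two forms are the diagonal blocks of a block triangular restriction of $d$. By induction, the rank of $d$ is at least $m_1^\gamma+m_2^\gamma$. Finally, $m\le m_1+6m_2$, and concavity gives
$$(m_1+6m_2)^\gamma-m_1^\gamma\le(7m_2)^\gamma-m_2^\gamma=m_2^\gamma.\qquad∎$$

*Remark.* Low-rank combinations of the products of an algorithm also appear in the speedup theorems of [CW82, AL26], where they are used for upper bounds.

**Theorem 11.** *An unshared scheme that tolerates $1\le e\le n^2$ random stragglers has $t\ge ne^{1-\gamma}/3$.*

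*Proof.* Let the spanning checksums have supports $T_1,T_2,\dots$. By Proposition 10, the $i$th group contains at least $|T_i|^\gamma$ backups. A checksum contributes to $r(E)$ only if its support meets $E$. Therefore
$$\frac e3\le\sum_i\min(1,p|T_i|)\le\sum_i(p|T_i|)^\gamma\le p^\gamma t=\frac{e^\gamma t}n.\qquad∎$$

### 5.2. Call-based schemes

**Theorem 12.** *A call-based scheme that tolerates $1\le e\le n^2$ random stragglers has $t\ge ne^\gamma/21$. If it checks only the final output, then $t\ge n\sqrt e/3$.*

*Proof.* Write $D=\sum_vD_v$, where $D_v$ consists of the forms $\operatorname{tr}(M^\top C_v)$ for $M$ in some space of matrices. Let $g_v$ be the dimension of the span of all their columns, and $h_v$ that of all their rows. Then $\dim D_v\le g_vh_v$.

Fix a depth $j$. For $d\in D_v$ we have $d(X,Y)=\operatorname{tr}\bigl((MY_v^\top)^\top X_v\bigr)$, and $Y_v$ is arbitrary. So the forms $d(\cdot,Y)$ span a space of dimension $2^{k-j}g_v$ of linear forms in $X_v$. These spaces are independent whenever the corresponding $a_v$ are. By (2) and Lemma 1,
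$$t\ge2^{k-j}(4/7)^j\sum_{v\in\Sigma^j}g_v.$$
The same holds for $h_v$. Consequently
$$\sum_{v\in\Sigma^j}\sqrt{\dim D_v}\le\frac tn\,(7/2)^j.$$

A call of depth $j$ contains $x_j=e/7^j$ missing products on average. Its expected contribution to $r(E)$ is at most
$$\min(\dim D_v,\,x_j)\le\sqrt{\dim D_v}\,\min(\sqrt{x_j},\,x_j),$$
where we use that $\dim D_v$ is an integer. Put $j_0=\log_7e$. Lemma 9 now gives
$$\frac e3\le\frac tn\sum_j(7/2)^j\min(\sqrt{x_j},x_j)=\frac tn\,e^{1-\gamma}\Bigl(\sum_{j\le j_0}(2/\sqrt7)^{j_0-j}+\sum_{j>j_0}2^{j_0-j}\Bigr).$$
The two geometric sums total less than $7$. If only the root is checked, only the term $j=0$ occurs, and it equals $t\sqrt e/n$. ∎

Both proofs used a given spanning set of $D$. The next section does without one.

## 6. Arbitrary Backups

Put $\lambda=t/n$. We may assume that $\mathbb F$ is infinite, since extending scalars preserves both $r$ and (2). Let $\delta_w\in D^*$ be the functional $d\mapsto d_w$, so that $r(T)=\dim\operatorname{span}\{\delta_w:w\in T\}$.

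We will find a subspace of dimension $O(\lambda^4)$ that contains most of the $\delta_w$. To do so, we arrange functionals in arrays whose lines have small rank, and then join the lines by sampling.

### 6.1. Two layers

For $k=1$, the product $AB$ is a sum of two outer products, which we call *layers*. Each layer involves only four of Strassen's products. Put
$$X_1(x)=J_{21}+xJ_{11},\qquad Y_1(y)=J_{12}+yJ_{11},$$
$$X_2(x)=J_{12}+xJ_{22},\qquad Y_2(y)=J_{21}+yJ_{22}.$$
Substitution gives
$$\begin{aligned}d(X_1(x),Y_1(y))&=(1-x)(1+y)\,d_6+y\,d_2+x\,d_3+xy\,d_1,\\ d(X_2(x),Y_2(y))&=(1-x)(1+y)\,d_7+y\,d_5+x\,d_4+xy\,d_1.\end{aligned}\tag{4}$$
Accordingly, divide $\Sigma$ into four *classes* $\{6,7\}$, $\{2,5\}$, $\{3,4\}$, $\{1\}$. Each class has one letter in each layer, with the letter $1$ belonging to both.

For general $k$, take $l\in\{1,2\}^k$ and $x,y\in\mathbb F^k$. Define $\varphi(l,x,y)\in D^*$ by
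$$\varphi(l,x,y):\ d\longmapsto d\Bigl(\bigotimes_iX_{l_i}(x_i),\ \bigotimes_iY_{l_i}(y_i)\Bigr).$$
For a sequence $q$ of $k$ classes, let $w(l,q)$ be the word whose $i$th letter is the member of $q_i$ in layer $l_i$.

We use the following independent random choices.

- The layer $l$ is uniform.
- Each $q_i$ equals the four classes with probabilities $\frac27,\frac27,\frac27,\frac17$. Thus $w(l,q)$ is a uniform word.
- We set $x_i=\xi_i\sigma_i$ and $y_i=\eta_i\tau_i$. Here $\xi_i,\eta_i$ are fair bits, and $\sigma_i,\tau_i$ are uniform in a fixed subset of $\mathbb F$ of size $4k$.

**Lemma 13.** *With these distributions,*

1. $\mathbb E_{l,x}\dim\operatorname{span}_y\varphi(l,x,y)\le\lambda$;
2. $\mathbb E_{l,y}\dim\operatorname{span}_x\varphi(l,x,y)\le\lambda$;
3. $\mathbb E_q\sqrt{\dim\operatorname{span}_l\delta_{w(l,q)}}\le\lambda$.

*Proof.* Let $\mathcal R_c$ and $\mathcal C_c$ be the spaces of $2\times2$ matrices supported on row $c$ and on column $c$. Put $\bar c=3-c$. The table shows that all seven products vanish on $\{X_c(0)\}\times\mathcal R_{\bar c}$ and on $\mathcal C_{\bar c}\times\{Y_c(0)\}$.

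For item 1, choose $c_i\in\{1,2\}$ uniformly in each coordinate. Take the tensor product of the staircases
$$\bigl(\mathbb FX_{c_i}(0),\ \mathcal R_{c_i}\bigr),\qquad\bigl(\mathbb FX_{\bar c_i}(\sigma_i),\ \mathcal R_{\bar c_i}\bigr).$$
Its $n$ steps are indexed by $l$. Step $l$ uses $x_i=0$ if $l_i=c_i$, and $x_i=\sigma_i$ otherwise. For each fixed $l$, this $x$ has the required distribution. The number $v_l$ in Lemma 2 is at least $\dim\operatorname{span}_y\varphi(l,x,y)$. Take expectations in $\sum_lv_l\le t$.

Item 2 follows in the same way from $\sum_lu_l\le t$, using the staircases
$$\bigl(\mathcal C_{\bar c_i},\ \mathbb FY_{\bar c_i}(\tau_i)\bigr),\qquad\bigl(\mathcal C_{c_i},\ \mathbb FY_{c_i}(0)\bigr).$$

For item 3, take any edges $P_1,\dots,P_k$ and tensor their staircases from Lemma 3. The steps are indexed by the $n$ boxes $\beta=\prod_i\beta_i$ with $\beta_i\in\{P_i,P_i^c\}$. By Lemma 3, the restrictions of the checksums to step $\beta$ form a space of bilinear forms of dimension $r(\beta)$. Hence $r(\beta)\le u_\beta v_\beta$, and Lemma 2 gives
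$$\sum_\beta\sqrt{r(\beta)}\le t.\tag{5}$$

Now draw a pair of classes in each coordinate, independently, as follows.

| Pair of classes | Probability |
|---|---|
| $\{2,5\}$ and $\{6,7\}$ | $2/7$ |
| $\{3,4\}$ and $\{6,7\}$ | $2/7$ |
| $\{2,5\}$ and $\{1\}$ | $1/7$ |
| $\{3,4\}$ and $\{1\}$ | $1/7$ |
| $\{2,5\}$ and $\{3,4\}$ | $1/7$ |

A uniformly chosen member of the pair has the distribution of $q_i$. The first member is always an edge, and the second lies in its complement. So the $n$ boxes $q_1\times\dots\times q_k$ formed from the pairs lie in distinct boxes $\beta$ of (5). The average of $\sqrt{r(q_1\times\dots\times q_k)}$ is therefore at most $\lambda$. This is item 3, since $q_1\times\dots\times q_k=\{w(l,q)\}_l$. ∎

### 6.2. Joining the lines

The next lemma uses the leave-one-out argument familiar from random sampling in matroids; see, for example, [Kar98].

**Lemma 14.** *Let $\omega,z$ be independent random variables with finite ranges, and let $f(\omega,z)$ be vectors in a common space. Put $\ell(\omega)=\dim\operatorname{span}_zf(\omega,z)$. Suppose that a subspace $\Lambda_z$ of dimension at most $m$ is given for each $z$. Then for every real $K>0$ there is a subspace $\Lambda$ of dimension at most $Km$ such that*
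$$\Pr\bigl(f(\omega,z)\notin\Lambda\bigr)\le\Pr\bigl(f(\omega,z)\notin\Lambda_z\bigr)+\mathbb E\min\bigl(1,\ell(\omega)/K\bigr).$$

*Proof.* Let $f'(\omega,z)=f(\omega,z)$ if this vector lies in $\Lambda_z$, and let $f'(\omega,z)=0$ otherwise. Put $N=\lfloor K\rfloor$. Draw independent copies $z_0,\dots,z_N$ of $z$, and set $\Lambda=\Lambda_{z_1}+\dots+\Lambda_{z_N}$.

Fix $\omega$. At most $\ell(\omega)$ of the $N+1$ vectors $f'(\omega,z_i)$ lie outside the span of the others. By symmetry, the vector with index $0$ does so with probability at most $\min(1,\ell(\omega)/(N+1))$. The others all belong to $\Lambda$.

Average over $\omega$, and add the probability that $f\ne f'$. This proves the inequality on average over $z_1,\dots,z_N$, so some choice satisfies it. ∎

**Theorem 15.** *Over any field, every scheme that tolerates $1\le e\le n^2$ random stragglers has*
$$t\ge\frac{n\,e^{1/4}}{47}.$$

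*Proof.* Put $K=(e/6)^{1/4}$.

*Step 1: inside a layer.* For each $(l,x)$, apply Lemma 14 to $\varphi$ with $z=y$, constant $\omega$, and $\Lambda_y=\mathbb F\varphi(l,x,y)$. This gives spaces $\Lambda_{l,x}$ of dimension at most $K$. For each $l$, apply the lemma again with $z=x$, $\omega=y$, and these spaces. We obtain spaces $\Lambda_l$ of dimension at most $K^2$. By items 1 and 2 of Lemma 13,
$$\Pr\bigl(\varphi(l,x,y)\notin\Lambda_l\bigr)\le2\lambda/K.\tag{6}$$

*Step 2: from evaluations to coordinates.* Fix $l,\xi,\eta$. Tensoring (4) gives
$$\varphi(l,x,y)=\sum_{w\in H}\pi_w(\sigma,\tau)\,\delta_w,\qquad H=H_1\times\dots\times H_k.$$
When $l_i=1$, the set $H_i$ is $\{6\}$, $\{6,2\}$, $\{6,3\}$, or $\{6,2,3,1\}$, according as $(\xi_i,\eta_i)$ is $(0,0)$, $(0,1)$, $(1,0)$, or $(1,1)$. When $l_i=2$, replace $6,2,3$ by $7,5,4$. In each case the surviving coefficients in (4) are linearly independent polynomials. Hence the $\pi_w$ are linearly independent polynomials of degree at most $2k$.

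Call $(l,\xi,\eta)$ *bad* if $\delta_w\notin\Lambda_l$ for some $w\in H$. For a bad triple, take a linear functional on $D^*$ that kills $\Lambda_l$ but not this $\delta_w$. Applied to $\varphi$, it gives a nonzero polynomial in $\sigma,\tau$ of degree at most $2k$. By the Schwartz–Zippel lemma, $\varphi\notin\Lambda_l$ with conditional probability at least $1/2$. So (6) shows that a triple is bad with probability at most $4\lambda/K$.

Generate $q$ from $\xi,\eta$ coordinate by coordinate. For $(\xi_i,\eta_i)=(0,0),(0,1),(1,0)$, take $q_i=\{6,7\},\{2,5\},\{3,4\}$, respectively. For $(1,1)$, take each of these classes with probability $1/7$, and $\{1\}$ with probability $4/7$. Since $\frac14+\frac1{28}=\frac27$, the pair $(l,q)$ has the prescribed distribution. Moreover $w(l,q)\in H$ always. Therefore
$$\Pr\bigl(\delta_{w(l,q)}\notin\Lambda_l\bigr)\le4\lambda/K.$$

*Step 3: across layers.* Apply Lemma 14 to $\delta_{w(l,q)}$ with $z=l$ and $\omega=q$, and with $K^2$ in place of $K$. We have $\min(1,\ell/K^2)\le\sqrt\ell/K$, so item 3 of Lemma 13 bounds the additional loss by $\lambda/K$. The resulting space $\Lambda$ has dimension at most $K^4=e/6$. It contains $\delta_w$ for all but a fraction $5\lambda/K$ of the words.

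Finally, $r(E)\le\dim\Lambda+|\{w\in E:\delta_w\notin\Lambda\}|$. By Lemma 9,
$$\frac e3\le\frac e6+\frac{5\lambda e}K.$$
Thus $\lambda\ge K/30\ge e^{1/4}/47$. ∎

## 7. Conclusions and Discussion

The table collects the numbers of backups for schemes that keep Strassen's $7^k$ products. Lower bounds hold over every field and upper bounds over infinite fields. Recall that $\gamma\approx0.356$.

| Stragglers | Schemes | Necessary | Sufficient |
|---|---|---|---|
| worst-case, $1\le e\le n$ | all | $ne$ | $ne$ (Pluto) |
| random, $1\le e\le n^2$ | unshared | $ne^{1-\gamma}/3$ | $392\,ne^{1-\gamma}$, for $n\ge8$ |
| random, $1\le e\le n^2$ | call-based | $ne^\gamma/21$ | $O(ne^{\gamma+\varepsilon})$, for large $n$ and $e\le n^{\theta(\varepsilon)}$ |
| random, $1\le e\le n^2$ | all | $ne^{1/4}/47$ | as in the previous row |

The table can also be read from the side of the budget. Fix a large $\lambda$, hire $\lambda n$ backups, and let $n$ grow. The manager can tolerate exactly $\lfloor\lambda\rfloor$ worst-case stragglers. Unshared checksums reach on the order of $\lambda^{1.553\ldots}$ random stragglers. Shared ones reach $\lambda^{\log_27-o(1)}$, so Strassen's exponent appears again. No scheme exceeds $(47\lambda)^4$.

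The constants are not optimized. Theorem 8 also relies on asymptotic rectangular multiplication, so it says little about matrices of practical size.

The exponent in the last row remains open. We conjecture that it is $\gamma$, that is, that arbitrary backups do no better than checksums of recursive calls.
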